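# The Price of a Worst-Case Guarantee in Comparison-Based Selection

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how a bound on the worst cost affects the expected cost of finding the $k$th smallest of $n$ randomly ordered keys, where $2\le k\le n/2$. Write the unconstrained minimum expected number of comparisons as $n-k+X^*$. Let $c_0k\ln(n/k)\le\Delta\le n/16$, for a suitable absolute constant $c_0$. We prove that among decision trees that never make more than $n+\Delta$ comparisons, the minimum expected cost is $n-k+\Theta(X^*+k\ln\ln(n/\Delta))$. If also $k\ge\sqrt{n\ln n}$ and $n/\Delta\to\infty$, the coefficient of $k\ln\ln(n/\Delta)$ lies between $2-o(1)$ and $e+o(1)$.

For $k=\lfloor\alpha n\rfloor$ with fixed $0<\alpha\le1/2$, we further prove that the optimal expected cost $n+k+o(n)$ forces worst cost at least $2n-k-o(n)$. For small $\alpha$ this is tight up to $O(\alpha^2\ln^2(1/\alpha))n$, and it is almost twice the optimal worst cost. Selection therefore gives a negative answer to the question of Saettler, Laber and Cicalese on decision trees with uniform testing costs.

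**Keywords** Decision trees · Selection · Bicriteria optimization · Lower bounds

## 1 Introduction

We consider the following instance of the decision tree problem. The objects are the $n!$ orderings of $n$ distinct keys, all equally likely. The class of an ordering is the identity of its $k$th smallest key, where $2\le k\le n/2$. A test compares two keys and has cost one. We say that the smaller key *beats* the larger one.

For a decision tree $D$, let $\mathrm{cost}_W(D)$ and $\mathrm{cost}_E(D)$ be the maximum and the expected number of comparisons. Their minima over all trees are $OPT_W(n,k)$ and $OPT_E(n,k)$. We assume that no tree makes a comparison whose outcome is already implied. Randomization does not help as long as the worst case bound must hold for all coin tosses, since the coins can then be fixed.

Each criterion has been studied extensively, and they lead to very different trees. Take $k=\lfloor\alpha n\rfloor$ with $\alpha$ small. For the worst cost one plays knockout tournaments, which gives $OPT_W=(1+O(\alpha\ln(1/\alpha)))n$. For the expected cost one uses a sample to choose a pivot just above the desired key, and compares every key with it. This leads to $OPT_E=(1+\alpha+o(1))n$ [4, 6, 8]. However, if the pivot falls just below the desired key, almost all of the work must be repeated.

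Can one tree be close to optimal in both senses? For general instances, Saettler, Laber and Cicalese [12] proved that worst cost $(1+\rho)OPT_W$ can be combined with expected cost $OPT_E/(1-e^{-\rho})$, and that this is tight. Their lower bound uses a specially designed instance with one expensive test. They asked whether, for every $\epsilon>0$, all sufficiently large instances with uniform testing costs admit a tree within a factor $1+\epsilon$ of both optima, as prefix codes do [11].

We show that the two criteria already conflict in selection, and we determine the order of magnitude of the conflict.

### 1.1 Our Results

Let $X^*=OPT_E(n,k)-(n-k)$. Every selection takes at least $n-1$ comparisons, so $X^*\ge k-1$. Let $A(n,k,\Delta)$ be the minimum expected cost of a tree with worst cost at most $n+\Delta$. Suppose that

$$c_0k\ln(n/k)\le\Delta\le n/16, \tag{1}$$

and put $L=\ln(n/\Delta)$. Theorems 1 and 3 give

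$$2(k-1)(\ln L-\ln\ln L)-O(k)\ \le\ A(n,k,\Delta)-n\ \le\ \bigl(e+O(k^{-1/5})\bigr)k\ln L+O(X^*),$$

with absolute implied constants. Since also $A\ge OPT_E$, it follows that

$$A(n,k,\Delta)=n-k+\Theta\Bigl(X^*+k\ln\ln\frac n\Delta\Bigr).$$

Condition (1) requires $k/n$ to be below an absolute constant. Its lower end is within a constant factor of the smallest feasible $\Delta$, because $OPT_W\ge n-k+\log_2\binom n{k-1}$ [7].

Kiwiel [8] proved $OPT_E\le n+k+O(\sqrt{n\ln n})$. Hence, if (1) holds, $k\ge\sqrt{n\ln n}$ and $n/\Delta\to\infty$, then

$$2-o(1)\le\frac{A(n,k,\Delta)-OPT_E}{k\ln\ln(n/\Delta)}\le e+o(1).$$

Theorems 2 and 4 treat the end of the trade-off where the expected cost is asymptotically optimal. For $k=\lfloor\alpha n\rfloor$ with $\alpha$ fixed, such trees have worst cost at least $(2-\alpha-o(1))n$. For small $\alpha$, worst cost $(2-\alpha+O(\alpha^2\ln^2(1/\alpha)))n$ is attainable. Corollary 1 deduces that the question of [12] has a negative answer even with binary tests, uniform probabilities, and any fixed factor below $2$ allowed for the worst cost.

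### 1.2 Related Work

Blum et al. [3] showed that selection takes $O(n)$ comparisons in the worst case. We call their algorithm *linear selection*. Bent and John [2] proved $OPT_W(n,\lfloor\alpha n\rfloor)\ge(1+H(\alpha)-o(1))n$, where $H$ is the binary entropy. Dor and Zwick [5] nearly matched this for small $\alpha$. A recent preprint [1] places the coefficient for the median between $2.32$ and $2.8752$.

The expected cost at a fixed quantile was determined by Floyd and Rivest [6] and by Cunto and Munro [4]. For fixed $k$, Matula [10] and Yao and Yao [13] showed that $OPT_E=n+\Theta(k\ln\ln n)$. That double logarithm disappears for large $k$. The one in our bounds is caused by the worst case constraint and persists when $k$ is linear in $n$.

On the two criteria together, Knuth [9, Sect. 5.3.3] reports a finite example due to Sobel and Hoey: no tree for the second of six keys is exactly optimal for both. We know of no earlier asymptotic trade-off lower bound for selection.

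Several of our ingredients come from these works. Playing a tournament on a small part of the input and then scanning the rest is Matula's idea. Pivots are sampled as in [6], and one tree is cut off and continued with another as in [12]. Counting the comparisons that involve the $k-1$ smallest keys is standard [2, 7]. Section 3.3 follows [4] in charging comparisons across the desired rank to the first comparisons of each key.

## 2 Trade-Off: Upper Bound

Let $s$ be the $k$th smallest key, $F$ the set of the $k-1$ smaller keys, and $B$ the set of the $n-k$ larger ones. A comparison is a *repeated loss* if its loser has lost before. A set $M$ is *closed* at a node if every key that has beaten a key of $M$ belongs to $M$. We use the following standard facts throughout.

**Fact 1** *Let $D$ be a decision tree for selection.*

*(a) On every input, each key of $B$ loses to a key of $B\cup\{s\}$, and each key of $F$ beats a key of $F\cup\{s\}$. In particular, the leaf determines $F$.*

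*(b) On an input of cost $t$, at most $t-(n-k)$ comparisons involve $F$, and at most $t-(n-k)$ are repeated losses.*

*(c) If $M$ is closed at a node and $|M|<k$, at most $\mathrm{cost}_W(D)-(n-k)$ comparisons above that node involve $M$.*

**Proof** A key violating (a) could be moved just across $s$ without changing any outcome, and this would change the answer. Part (b) follows from the $n-k$ losses in (a). For (c), take an ordering that reaches the node and move $M$ to the front, keeping its internal order. The new ordering reaches the same node and has $M\subseteq F$, so (b) applies. □

A *round* compares the current keys in disjoint pairs and discards the losers. Unpaired keys survive. The $r$ smallest keys before a round are among the $r$ smallest survivors and their partners. Once those survivors are known, linear selection therefore *undoes* the round with $O(r)$ comparisons.

**Lemma 1** *For $1\le r\le N$, the $r$ smallest of $N$ keys, and the largest among them, can be found with $N+O(r\ln(2N/r))$ comparisons in the worst case.*

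**Proof** Play rounds while more than $2r$ keys remain. This takes fewer than $N$ comparisons and $O(\ln(2N/r))$ rounds. Apply linear selection to the survivors, then undo the rounds. □

Put $\varepsilon=k^{-1/5}$ and $k'=\lfloor(1+\varepsilon)k\rfloor$.

**Lemma 2** *There is a randomized procedure Shrink that, given a set $C$ of at least $k$ keys and its maximum, returns the $r$ smallest keys of $C$ and their maximum, for some $r\in[k,k']$. Its cost is always $O(|C|)$, and its expected cost is at most $(1+O(\varepsilon))|C|$.*

**Proof** If $|C|\le k'$, return $C$. Otherwise sample each key with probability $\varepsilon$. Find the key $q$ of rank $\lceil\varepsilon(k+k')/2\rceil$ in the sample by linear selection, and compare all keys with $q$. If $q$ does not exist or its rank in $C$ is outside $[k,k']$, use linear selection on $C$.

This last event requires the number of sampled keys among the smallest $k-1$, or among the smallest $k'$, to deviate from its mean by at least $\varepsilon(k'-k)/2$. Both variances are at most $2\varepsilon k$. By Chebyshev's inequality the event has probability $O(1/(\varepsilon^3k))=O(\varepsilon^2)$. □

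Assume (1). For a sufficiently large constant $c_1$, set

$$d=\lceil\log_2(c_1n/\Delta)\rceil,\qquad N=\lfloor n/(d2^d)\rfloor,\qquad m=N2^d .$$

If $c_0$ is large enough in terms of $c_1$, then

$$2\le d\le2\log_2(n/k),\qquad 2k\le N\le\Delta/c_1,\qquad n/(2d)\le m\le n/d. \tag{2}$$

Call the last $n-m$ keys *raw*. Divide them into blocks $0,1,\dots$ so that blocks $0,\dots,i$ together contain $s_i=\lceil e^im\rceil$ keys, except that the last block may be shorter. The number of blocks is $h\le\ln d+3$.

**Algorithm 1**

1. Divide the first $m$ keys into $N$ groups of size $2^d$, and play $d$ rounds in each group.
2. Run a tree of optimal expected cost for $(N,k)$ on the $N$ winners. If it has not finished after $2N$ comparisons, switch to linear selection. Let $C$ be the set of the $k$ smallest winners, and let $p=\max C$.
3. For each block in turn, compare its keys with $p$ and add the smaller ones to $C$. At the end of the block, update $C$ and $p$ by Shrink. If the total number of additions ever reaches $\lceil k\ln(n/k)\rceil$, *abandon* the scan and add all unscanned keys to $C$.
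4. Reduce $C$ to its $k$ smallest keys by Lemma 1, and let $p=\max C$.
5. Declare the group winners in $C$ to be *found*. For each found key, compare with $p$ the keys it beat in Step 1. Those smaller than $p$ are also found. If more than $k$ keys are found, stop this search and undo the $d$ rounds, starting from $C$. Otherwise apply linear selection to $C$ together with the found keys.

**Proposition 1** *Algorithm 1 is correct and makes at most $n+\Delta$ comparisons.*

**Proof** During the scan, $C$ consists of all winners and scanned keys that are at most $p$, and $|C|\ge k$. After Step 4, $C$ is therefore the set of the $k$ smallest among the winners and raw keys. Undoing the rounds gives the correct answer, with the raw keys regarded as unpaired. If instead the search of Step 5 finishes, it has found every group key that is at most $p$, because such a key either won its group or lost to a smaller key.

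Step 1 and one comparison per raw key account for at most $n$ comparisons. For an unscanned key, we assign this comparison to the leading term of Lemma 1 in Step 4. Step 2 costs $O(N)$. The remaining work in Steps 3 and 4 is $O(kh+k\ln(n/k))$, and Step 5 costs $O(kd)$. By (2), the total is

$$n+O(\Delta/c_1)+O(k\ln(n/k)).$$

This is at most $n+\Delta$ when $c_1$, and then $c_0$, are large enough. □

**Proposition 2** *The expected cost of Algorithm 1 is at most $n+(e+O(\varepsilon))kh+O(X^*)$.*

**Proof** Give the keys independent uniform values in $[0,1]$.

*Steps 1 and 2.* We first observe that $OPT_E(N,k)\le OPT_E(n,k)-(n-N)$. Indeed, add $n-N$ dummy keys larger than all real ones, in random positions and random order, and simulate an optimal tree for $(n,k)$. Each dummy loses at least once, and these comparisons are free.

The cost of the optimal tree in Step 2 is thus at least $N-1$ and has mean at most $N-k+X^*$. By Markov's inequality it exceeds $2N$ with probability at most $X^*/N$. Steps 1 and 2 together have expected cost at most $m+O(X^*)$.

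*Steps 3 and 4.* Let $a_i$ be the number of keys added while block $i$ is scanned. For $i\ge1$, the pivot used for this block is at most the $k'$th smallest value $\xi$ among the first $s_{i-1}$ raw keys. We have

$$\mathbb E\xi=\frac{k'}{s_{i-1}+1},\qquad \mathbb E\xi^2=O(k^2/s_{i-1}^2).$$

The block is independent of $\xi$ and has at most $(e-1)(s_{i-1}+1)$ keys. Hence $\mathbb Ea_i\le(e-1)k'$ and $\mathbb Ea_i^2=O(k^2)$.

For block 0, the map $x\mapsto-\ln(1-x)$ turns the winners into independent exponential variables of rate $2^d$. The $k$th smallest of them is a sum of $k$ independent exponentials, each of rate at least $(N-k)2^d\ge m/2$. Since $x\le-\ln(1-x)$, the first pivot has second moment $O(k^2/m^2)$. So $\mathbb Ea_0^2=O(k^2)$ as well.

By Lemma 2, the first call to Shrink has expected cost $O(k)$. Each later call has expected cost at most $(1+O(\varepsilon))ek'$.

Since $\mathbb E(\sum_ia_i)^2=O(h^2k^2)$, the scan is abandoned with probability $O(h^2/\ln^2(n/k))$. In that case Step 4 costs $O(k\ln(n/k))$ beyond one comparison per unscanned key. Otherwise it costs $O(k)$. As $h^2=O(\ln(n/k))$, Steps 3 and 4 have expected cost at most

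$$n-m+(e+O(\varepsilon))kh+O(k).$$

*Step 5.* If $Z$ group keys are at most $p$, this step costs $O(k+dZ)$. The pivot is at most the $k$th smallest raw key, so $\mathbb EZ\le mk/(n-m+1)\le2k/d$.

Adding these bounds and using $k=O(X^*)$ proves the claim. □

Since $h\le\ln\ln(n/\Delta)+O(1)$, fixing the coins gives the following theorem.

**Theorem 1** *If (1) holds, there is a decision tree $D$ with*

$$\mathrm{cost}_W(D)\le n+\Delta,\qquad \mathrm{cost}_E(D)\le n+\bigl(e+O(k^{-1/5})\bigr)k\ln\ln\frac n\Delta+O(X^*).$$

At the other end of the trade-off, it suffices to monitor a sampled pivot.

**Theorem 2** *For every sufficiently small fixed $\alpha>0$ and $k=\lfloor\alpha n\rfloor$, there are trees with expected cost at most $(1+\alpha+o(1))n$ and worst cost at most $(2-\alpha+O(\alpha^2\ln^2(1/\alpha))+o(1))n$.*

**Proof** Let $\delta=n^{-1/5}$. With $o(n)$ comparisons, find the key $p$ of rank $\lceil(\alpha+2\delta)n^{2/3}\rceil$ among the first $\lceil n^{2/3}\rceil$ keys. Scan all keys against $p$. Raise an alarm as soon as, after $i$ keys, the number found to be at most $p$ differs from $(\alpha+2\delta)i$ by more than $\delta n$. By Hoeffding's inequality, applied to the sample and to the scan, an alarm has probability $o(1)$.

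If there is no alarm, between $k$ and $k+o(n)$ keys are at most $p$. The desired key is among the $o(n)$ largest of them. Lemma 1, with the order reversed, finds it with at most $\alpha n+o(n)$ further comparisons.

Suppose that an alarm occurs with $\tau n$ keys unscanned. By Lemma 1, selection from scratch costs at most $(1+\gamma)n$, where $\gamma=O(\alpha\ln(1/\alpha))$. Put $\tau_0=\alpha+\gamma$. If $\tau\ge\tau_0$, start from scratch. The total is at most $(2-\alpha+o(1))n$.

If $\tau<\tau_0$, finish the scan. The number of keys that are at most $p$ lies between $(\alpha-\alpha\tau_0-o(1))n$ and $(\alpha+\tau_0+o(1))n$. If it is at least $k$, linear selection among them costs less than $(1-\alpha)n$ for small $\alpha$. Otherwise the desired key has rank at most $(\alpha\tau_0+o(1))n$ among the at most $(1-\alpha+\alpha\tau_0+o(1))n$ other keys. Lemma 1 finds it with

$$\bigl(1-\alpha+O(\alpha^2\ln^2(1/\alpha))+o(1)\bigr)n$$

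further comparisons. This proves the worst case bound, and it also shows that alarms add only $o(n)$ to the expected cost. □

## 3 Trade-Off: Lower Bound

The next two theorems are the counterparts of Theorems 1 and 2.

**Theorem 3** *Let $k\le\Delta\le n/16$ and $L=\ln(n/\Delta)$. Every tree $D$ with $\mathrm{cost}_W(D)\le n+\Delta$ satisfies*

$$\mathrm{cost}_E(D)\ge n+2(k-1)(\ln L-\ln\ln L)-O(k).$$

**Theorem 4** *Fix $0<\alpha\le1/2$ and let $k=\lfloor\alpha n\rfloor$. Along any sequence $n\to\infty$, trees with expected cost at most $(1+\alpha+o(1))n$ have worst cost at least $(2-\alpha-o(1))n$.*

**Corollary 1** *For every $0<\rho<1$ there are $\alpha,\epsilon>0$ such that, for all large $n$ and $k=\lfloor\alpha n\rfloor$, no tree has both worst cost at most $(1+\rho)OPT_W$ and expected cost at most $(1+\epsilon)OPT_E$.*

**Proof** By Lemma 1 we can choose $\alpha$ so small that $(1+\rho)\limsup_n OPT_W/n<2-\alpha$ and Theorem 2 applies. Suppose that no $\epsilon$ works. Letting $\epsilon\to0$ gives trees with $n\to\infty$, expected cost at most $(1+\alpha+o(1))n$ and worst cost at most $(1+\rho)OPT_W$. This contradicts Theorem 4. □

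The idea behind Theorem 3 is as follows. By Fact 1(c), a set of pivots can be used heavily only after about $k$ keys have been proved smaller than members of that set. Such proofs are needed again each time the pivots improve by a constant factor. Tournaments can replace the pivots cheaply at all but the last $\ln L$ or so scales.

### 3.1 Classifying the Comparisons

Fix $D$ as in Theorem 3, and let $X=\mathrm{cost}_E(D)-(n-k)$. Give the keys independent uniform values $x_z\in[0,n]$. Set

$$U=\frac L{\ln L},\qquad y=kU,\qquad Y=ne^{-L/4},\qquad j=\Bigl\lceil\frac k{\ln L}\Bigr\rceil,\qquad b=\Bigl\lfloor\frac{2\Delta}j\Bigr\rfloor+1 .$$

Then $k<y<Y<n$, $j\le k$, and $2\Delta<jb\le3\Delta$. Let $G=\{z:x_z\le y\}$, so that $\mathbb E|G|=y$.

At a node, the *cap* $c_z$ of a key $z$ is the smallest value of a key it has beaten, or $n$ if there is none. Suppose that the node compares $z$ with $v$. These keys have not met before, which gives the following property.

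> **(R)** Condition on reaching the node and on the values of all other keys. Then $x_z$ and $x_v$ are independent. Each is uniform on an interval whose upper end is its cap. For an unbeaten key, the lower end is $0$.

A key is *light* if it is unbeaten and each of its past opponents has value greater than $Y$ and was unbeaten when they met. All keys are light at the root, and a key that stops being light never becomes light again. We distinguish these kinds of comparison:

- In a *climb*, a light key of $G$ meets an unbeaten key with value in $(y,Y]$.
- In a *collision*, two light keys of $G$ meet.
- In a *probe*, a light key meets a non-light key of $G$, called the *pivot*. The probe is a *hit* if the light key also belongs to $G$.
- In a *paid* comparison, two non-light keys of $G$ meet.

Every comparison within $G$ is thus a collision, a hit, or paid.

The *age* of a probe is the number of earlier probes of the same pivot after the last hit on that pivot, or since the start if there has been no hit. A probe is *mature* if its age is at least $b$, and *young* otherwise. Let $J$ be the total number of collisions and young hits.

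**Proposition 3** $\mathbb EJ=O(k/\ln L)$.

**Proof** Fewer than $n$ comparisons are between two unbeaten keys. By (R), a comparison of two light keys is a collision with probability at most $(y/Y)^2$. Since $k/n\le e^{-L}$, the expected number of collisions is at most

$$ny^2/Y^2\le kU^2e^{-L/2}.$$

Each key of $G$ is the light key of at most one hit. The hits therefore cut the sequences of probes of the individual pivots into at most $2|G|$ runs. Each run contains at most $b$ young probes.

Consider a node that compares a light key $z$, and condition on reaching it and on all values except $x_z$. The past opponents of $z$ lie outside $G$, so $z$ has taken part in no probe. These opponents lost to $z$, so they are non-light from then on whatever $x_z$ is. Hence the earlier probes and hits do not depend on $x_z$. Neither does the event that the present comparison is a young probe. By (R), $z\in G$ with probability at most $y/Y$. The expected number of young hits is thus at most

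$$2by^2/Y\le6kU^2e^{-3L/4}\ln L .$$

Both bounds are $O(k/\ln L)$. □

**Proposition 4** *The expected number of climbs is at most $12X/\ln L$.*

**Proof** Suppose that two unbeaten keys $z\in G$ and $v\notin G$ meet, with $c_z>y$. Give this comparison the weight $\max\{0,\ln(c_z/x_v)\}$. A key that climbs has lowered its cap from $n$ to at most $Y$ using only such comparisons. The total weight is therefore at least $\ln(n/Y)=L/4$ times the number of climbs.

Fix a node that compares unbeaten keys $z$ and $v$, and condition as in (R). A positive weight requires $c_z,c_v>y$. The expected weight arising from the case $z\in G$, $v\notin G$ is at most

$$\frac y{c_zc_v}\int_y^{c_z}\ln\frac{c_z}x\,dx\ \le\ \frac{y(c_z-y)}{c_zc_v}\ =\ \Pr[v\in G,\ z\notin G].$$

Sum this over all nodes and both orders of the two keys. The expected total weight is at most $\mathbb EQ$, where $Q$ counts the comparisons between a key outside $G$ and a key of $G$ that has not yet met another key of $G$.

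Now condition on a node being reached, on $G$, and on the values outside $G$. If the comparison at this node counts in $Q$, the path puts no constraint on the rank within $G$ of its participant from $G$. That key belongs to $F$ with probability $\min\{1,(k-1)/|G|\}$. If $W$ is the number of comparisons involving $F$, we obtain

$$\mathbb EQ\le\mathbb E\Bigl[\Bigl(1+\frac{|G|}{k-1}\Bigr)W\Bigr].$$

The variable $W$ depends only on the ordering of the keys, and $|G|$ depends only on their sorted values. They are therefore independent. By Fact 1(b), $\mathbb EW\le X$, so $\mathbb EQ\le3UX$. Dividing by $L/4$ gives the claim. □

Let $P$ be the number of paid comparisons.

**Proposition 5** $\mathbb EP\le(1+12/\ln L)X+O(k)$.

**Proof** Follow, along a path, the quantity

$$\#\{\text{unbeaten non-light keys of }G\}+\#\{\text{paid comparisons}\}-\#\{\text{repeated losses}\}.$$

It starts at zero. A climb or a collision increases it by one. We check that no other comparison increases it.

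A paid comparison adds one to the second term. A hit won by the light key adds one to the first term. In both cases the loser is a non-light key of $G$, which either stops being unbeaten or suffers a repeated loss. The net change is zero.

A hit lost by the light key changes nothing. The only other way for a key of $G$ to stop being light is to beat a previously beaten key outside $G$, and that is a repeated loss. The remaining comparisons change neither of the first two terms.

Thus $P$ is at most the total number of repeated losses, climbs and collisions. Apply Fact 1(b) and Propositions 3 and 4. □

### 3.2 Proof of Theorem 3

For $u\le y$, a key *crosses* $u$ when it first beats a key of value at most $u$. Let $N(u)$ be the number of keys that cross $u$ in a paid comparison. The worst case constraint enters only through the next lemma.

**Lemma 3** *If $u\le y$ and at least $k$ keys have value at most $u$, then*

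$$N(u)\ge k-1-2(j-1)-J.$$

**Proof** An unpaid crossing of $u$ occurs in a collision, in a young hit, or in a mature hit whose pivot has value at most $u$. Call a hit of the last kind a *$u$-hit*. Each comparison produces at most one crossing of $u$.

Suppose first that the whole path has fewer than $j$ $u$-hits. By Fact 1(a), all $k-1$ keys of $F$ cross $u$. At most $j-1+J$ of these crossings are unpaid, and the bound follows.

Otherwise consider the node of the $j$th $u$-hit, before that comparison is made. Let $M_0$ be the set of pivots of the first $j$ $u$-hits. Let $M$ be the smallest set that contains $M_0$ and is closed at this node.

The probes counted in the ages of different hits are distinct. Hence at least $jb>2\Delta\ge\Delta+k$ earlier comparisons involve $M_0$. Fact 1(c) gives $|M|\ge k$.

All keys of $M$ have value at most $u$, and every key of $M\setminus M_0$ has beaten a key of $M$. So at least $k-j$ keys have already crossed $u$. At most $j-1+J$ of these crossings were unpaid. □

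The next lemma limits the range of scales that one paid comparison can serve.

**Lemma 4** $\displaystyle\int_0^y\mathbb EN(u)\,\frac{du}u\le\frac12\,\mathbb EP$.

**Proof** Fix a node comparing $z$ with $v$. Condition as in (R), and also on $z,v\in G$. This determines whether the comparison is paid. It suffices to show that the set of $u\le y$ crossed in this comparison has expected measure at most $1/2$ under $du/u$.

The two values are independent and uniform on intervals with upper ends $\min\{c_z,y\}$ and $\min\{c_v,y\}$. The measure is invariant under scaling. After renaming the keys if necessary, we may take these ends to be $1$ and $c\le1$, respectively. Then $\Pr[x_z\le u]\le u$, and $\mu=\mathbb Ex_v$ lies in $[c/2,c]$.

Fix $x_v=x$. No $u<x$ is crossed. A crossing of $u\in(x,c)$ requires $x_z\le u$. A value $u\in(c,1)$ can be crossed only by $z$, which requires $x_z<x$. The expected measure, given $x$, is therefore at most $c-x+x\ln(1/c)$.

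Averaging over $x$ gives $c-\mu+\mu\ln(1/c)$, which is linear in $\mu$. At $\mu=c/2$ it equals $\frac c2(1+\ln\frac1c)\le\frac12$. At $\mu=c$ it equals $c\ln\frac1c\le\frac1e$. □

To finish the proof of Theorem 3, note that the value $x_s$ of the $k$th smallest key has mean less than $k$. Hence $\int_k^\infty\Pr[x_s>u]\,du/u\le1$. Integrating Lemma 3 over $[k,y]$ and applying Lemma 4 gives

$$\tfrac12\mathbb EP\ \ge\ (k-1)(\ln U-1)-\bigl(2(j-1)+\mathbb EJ\bigr)\ln U\ \ge\ (k-1)\ln U-O(k).$$

The last step uses $j-1<k/\ln L$, Proposition 3, and $\ln U\le\ln L$. By Proposition 5,

$$(1+12/\ln L)X\ge2(k-1)\ln U-O(k).$$

Using $\ln U\le\ln L$ once more, we get $X\ge2(k-1)\ln U-O(k)$. Since $\ln U=\ln L-\ln\ln L$, the theorem follows. □

### 3.3 Proof of Theorem 4

If $\alpha>0.23$, then $H(\alpha)>0.77>1-\alpha$, and the bound of Bent and John stated in Section 1.2 suffices. Assume that $\alpha\le0.23$.

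A *straddle* is a comparison between $F$ and $B$. Fact 1(a) supplies $n-1$ comparisons that are not straddles. The expected number of straddles is therefore at most $(\alpha+o(1))n$.

Each straddle distributes one unit of credit. If it is the first comparison of its key from $F$, but not of its key from $B$, the key from $F$ receives the whole unit. Otherwise each key receives one half.

Call a key $z$ *paired* if its first comparison is also the first of its opponent, and *single* otherwise. Let $r(z)$ be the rank of this opponent among the keys other than $z$. Both notions depend only on the ordering of the other keys. Given that ordering, the rank of $z$ is uniform in $\{1,\dots,n\}$.

*Credit from the first comparison.* There are three cases.

- If $z$ is single and $r(z)\ge k$, it receives one unit whenever $z\in F$. Its expected credit is at least $\alpha-o(1)$.
- If $z$ is single and $r(z)<k$, it receives one half whenever $z\in B$. Its expected credit is at least $(1-\alpha)/2\ge\alpha$.
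- Given that $z$ is paired, the two ranks form a uniformly random pair. Its expected credit is $\alpha(1-\alpha)+o(1)$, and $r(z)$ is uniform in $\{1,\dots,n-1\}$.

*Credit from the second comparison.* Fix an ordering of the other keys with $r=r(z)\ge k$. If $z$ has one of the ranks $1,\dots,r$, it wins its first comparison. For all these ranks the path is the same up to the second comparison of $z$, which exists by Fact 1(a). Let $v$ be the opponent there.

If $v$ has rank at least $k$ among the other keys, then $k-1$ ranks of $z$ give it credit one half. If $v$ has rank less than $k$ and has been compared before, then $r-k$ ranks of $z$ do so. If $v$ has not been compared before, average also over the position of $v$. This leaves the path unchanged and changes $r$ by at most one, and $v$ has rank at least $k$ with probability at least $1-\alpha$.

The expected credit from the second comparison is thus at least $\mathbb E\,g(r(z)/n)-o(1)$, where

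$$g(x)=\frac{1-\alpha}2\min\{\alpha,\max\{0,x-\alpha\}\}.$$

For $\alpha\le0.23$ we have $(1-\alpha)(1-3\alpha/2)>2\alpha$, and so

$$\sigma:=\int_0^1g(x)\,dx-\alpha^2=\frac{\alpha(1-\alpha)(1-3\alpha/2)}2-\alpha^2>0 .$$

Adding the credits of all keys shows that the expected number of straddles is at least

$$\alpha n+\sigma\,\mathbb E\#\{\text{paired keys}\}+\mathbb E\sum_{z\text{ single}}g(r(z)/n)-o(n).$$

Both middle terms must therefore be $o(n)$. It follows that for each fixed $\eta>0$, with probability $1-o(1)$, all but $o(n)$ keys are single and satisfy $r(z)\le(\alpha+\eta)n$.

*A bad input.* Fix $0<\beta<1$, and choose $\eta>0$ with $\beta(\alpha+\eta)<\alpha$. Stop at the first node at which at least $\beta n$ keys have been compared. Let $M$ consist of those among them whose rank is at most $(\alpha+\eta)n+1$. This set is closed.

The ranks of the keys, listed in order of first comparison with ties broken by index, form a uniformly random permutation. With probability $1-o(1)$ we thus have $|M|=(\beta(\alpha+\eta)+o(1))n<k$.

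Also with probability $1-o(1)$, at least $\beta n-o(n)$ of the keys compared so far are single and have their first opponent in $M$. The first comparisons of single keys are distinct. Take an input on which both events occur. Fact 1(c) gives

$$\mathrm{cost}_W(D)\ge n-k+\beta n-o(n).$$

Since $\beta<1$ was arbitrary, the theorem follows. □

## 4 Further Observations and Open Problems

Theorems 1 and 3 can be restated in the parameters of [12]. Fix $\alpha$ and $\rho$ with $c\,\alpha\ln(1/\alpha)\le\rho\le\rho_0$, for suitable absolute constants $c,\rho_0>0$. Let $k=\lfloor\alpha n\rfloor\le n/2$ with $n$ large. By Lemma 1, $(1+\rho)OPT_W=n+\Theta(\rho n)$. The least expected cost of a tree with at most this worst cost is therefore

$$\bigl(1+\Theta(\alpha\ln\ln(1/\rho))\bigr)OPT_E .$$

We have not determined the leading coefficient of the trade-off. The gap between $2$ and $e$ corresponds to the two extreme cases in Lemma 4. A comparison with a key of essentially known value serves a range of scales of expected measure at most $1/e$, and Algorithm 1 works at this rate. A comparison of two equally uncertain keys can reach $1/2$, but it helps to justify a pivot only if its loser is also proved smaller than that pivot. We conjecture that the coefficient is $e$ when (1) holds, $k\ge\sqrt{n\ln n}$ and $n/\Delta\to\infty$.

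The median also remains open. There Theorem 4 is weaker than the known lower bounds on $OPT_W$, so our results do not rule out a tree with expected cost $3n/2+o(n)$ and worst cost $OPT_W+o(n)$.
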